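# The Exact Risk of Attacker Behavioral Learning: What Can a Defender Enforce While Still Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender who learns how an attacker behaves can be steered by an attacker who fakes its behavior. We determine this trade-off exactly in Stackelberg games where the attacker knows the defender's payoffs and may imitate any behavior model. The defender's learning is only required to be *ε-accurate*: against each fixed model, she loses at most ε in expected utility. We have three results. First, we give a formula for the attacker's maximin deception value. The value is NP-hard to compute in normal-form games, but has a fully polynomial additive approximation scheme. Second, we characterize the closed convex sets of long-run outcomes that an ε-accurate learner can enforce, even against adaptive attackers whose attacks are observed only at random. This determines the optimal counter-deception for every finite prior on attacker payoffs. Third, in security games and in games with a unique maximin strategy, there is a *universal* defense function. Without using the attacker's payoffs, it holds every attacker whose deception beats the zero-sum outcome to within O(ε) of its maximin deception value. Under a regularity condition, the attacker then loses, and the defender gains, Θ(√ε) relative to exact learning.

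## 1 Introduction

Security agencies fit behavior models to attack data and patrol optimally against the fitted model. An attacker who anticipates this can imitate a model of its choosing. If learning is exact and payoffs can be faked, it can induce any strategy–target pair that leaves the defender at least her maximin utility [4].

Nguyen and Yadav [17] asked what remains of this risk when the attacker cannot predict the learning outcome. Their attacker manipulates the rationality parameter of a Quantal Response (QR) model. They computed its maximin deception and found an optimal counter-deception with only two strategies. That defense needs the attacker's true payoffs. It also carries no guarantee against honest attackers, although such a guarantee is the purpose of learning. How much deception must a defender tolerate if she wants to keep it?

We answer this question when the attacker may imitate arbitrary behavior models. Instead of fixing a learning algorithm, we require only that the defender come within ε of her optimum, in expectation, against each fixed model.

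First, we solve the attacker's maximin problem (Theorem 1). The optimal deception is *spite*: the attacker acts as though it valued its own utility minus a multiple of the defender's. The value can be approximated in fully polynomial time, but computing it exactly in normal-form games is NP-hard for every fixed rational ε in (0,1) (Theorem 2).

Second, we characterize what an ε-accurate defender can enforce (Theorem 3). The answer is the same whether she is handed the imitated model or faces an adaptive attacker for many rounds while seeing a random fraction of the attacks. Without the accuracy requirement, our condition reduces to Blackwell's approachability criterion. Optimal Bayesian counter-deception in the repeated game becomes a semi-infinite linear program (Corollary 1).

Third, we show that the defender hardly needs the attacker's payoffs to limit its utility (Theorem 4). In security games, and in games with a unique maximin strategy, one defense function is optimal for this purpose up to O(ε) against all attackers with a positive stake in deception. Under a regularity condition, sacrificing ε against honest attackers gains her order √ε against deceptive ones. Knowing the attacker's payoffs would let a defense function asymptotically double this gain, and no more (Theorem 5).

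## 2 Related Work

Imitative deception against an exact learner has been studied for finitely many types [9], for security games [7,16], for QR [15], and for arbitrary payoff matrices [4]. Counter-deception policies appear in [7,9,15,17]. Learning from a strategic opponent is possible when it discounts the future [10], but can fail otherwise [1]. These works do not give the attacker's value as a function of the learner's accuracy.

Our attacker is a principal facing an approximately optimal agent. Gan et al. [8] study this situation in ordinary Stackelberg games. Lin and Chen [12] show that randomized ε-best responses can cost a principal order √ε, so the exponent itself is familiar. Protecting oneself by a linear inequality between the two utilities is the idea behind robust linear contracts [6] and extortion in repeated games [18]. Theorem 1 builds on that idea.

The closest work on the defender's side is by Arunachaleswaran, Collina and Schneider [2,3]. Using approachability [5], they characterize the outcome sets of unconstrained and no-regret learners. Their regret is measured against the realized actions, whereas our accuracy accounts for the attacker's response to the defense. We borrow their device of offering outcomes with a fallback. The constraints of Corollary 1 have the form familiar from repeated games with incomplete information [19], with the deception value in place of the minimax value.

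## 3 Background

**Stackelberg games.** There are $T\ge2$ targets, and $Q$ is the simplex of attack distributions. The defender chooses $x$ in a polytope $X\subset\mathbb R^d$, and the attacker sees $x$ before responding. A *payoff* is a function $U(x,q)=\sum_tq_tU_t(x)$ with each $U_t$ affine. The defender's payoff $D$ is commonly known and takes values in $[0,1]$. The attacker's payoff is $A$.

In a normal-form game, $X$ is a simplex. In a *security game*, $X\subseteq[0,1]^T$ is any polytope of coverage vectors, so scheduling constraints are allowed. There, $D_t$ is a strictly increasing and $A_t$ a strictly decreasing function of $x_t$ alone.

**Outcomes.** Write $[x,q]=(q_t,q_tx)_{t\le T}$, and identify a target with its point mass. Payoffs are exactly the linear functions of $[x,q]$. Let $O$ be the set of all $[x,q]$, let $O^p$ be the set of all $[x,t]$, and let $Z=\operatorname{conv}O$. These sets are compact.

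**Behavior models.** A *model* is any map $r:X\to Q$. It is *deterministic* if its values are point masses. Given an arbitrary payoff $B$, a *rational* model attacks a maximizer of $B_t(x)$, and a *QR* model attacks $t$ with probability proportional to $e^{\lambda B_t(x)}$. Here $B_t$ may depend on all of $x$. A *mixed QR* model is a finite convex combination of QR models.

Let $\Gamma(r)\subseteq O$ be the closure of $\{[x,r(x)]:x\in X\}$, and put
$$\Lambda(r)=\operatorname{conv}\Gamma(r),\qquad \mathrm{OPT}(r)=\max_{\Gamma(r)}D .$$
Thus $\Lambda(r)$ consists of the outcomes of defender lotteries against $r$, and their limits. No limits are needed when $r$ is continuous. For deterministic $r$, we have $\Gamma(r)\subseteq O^p$.

## 4 Attacker Deception under Uncertainty

Fix $\varepsilon>0$. An attacker who imitates $r$ knows only that the outcome lies in the *uncertainty set*
$$\Lambda_\varepsilon(r)=\{z\in\Lambda(r):D(z)\ge \mathrm{OPT}(r)-\varepsilon\}.$$
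For example, suppose the defender optimizes against a learned model that is everywhere within total variation distance $\delta$ of $r$. Then the outcome lies in $\Lambda_{2\delta}(r)$. The interval uncertainty of [17] produces errors of this kind. Our set is larger, since it allows every accurate learner. We ask:

*How much can the attacker guarantee against all of these learners at once?*

The attacker's problem is
$$(\mathbf P^{\rm dec}):\qquad V_\varepsilon(A)=\sup_r\ \min_{z\in\Lambda_\varepsilon(r)}A(z).$$
Let $V^p_\varepsilon(A)$ be the same supremum over deterministic models. For a *spite level* $\kappa\ge0$ and $o\in O$, define
$$w(\kappa)=\max_{y\in Q}\min_{x\in X}(A-\kappa D)(x,y),$$
$$J(\kappa,o)=\min\{A(o),\,w(\kappa)+\kappa D(o)\}-\kappa\varepsilon .$$

**Theorem 1 (Deception value).** *For every payoff $A$,*
$$V_\varepsilon(A)=\sup_{\kappa\ge0,\ o\in O}J(\kappa,o),\qquad V^p_\varepsilon(A)=\sup_{\kappa\ge0,\ o\in O^p}J(\kappa,o).$$
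*For every $\eta>0$, some mixed QR model guarantees $V_\varepsilon(A)-\eta$. Some rational model, and some single QR model, guarantees $V^p_\varepsilon(A)-\eta$.*

### 4.1 Optimality of Spiteful Deception

The proof uses the following form of Lagrangian duality.

**Lemma 1.** *If $\Lambda$ is compact and convex and $\theta<\max_\Lambda D$, then*
$$\min\{A(z):z\in\Lambda,\ D(z)\ge\theta\}=\sup_{\kappa\ge0}\Big(\min_\Lambda(A-\kappa D)+\kappa\theta\Big).$$

*Proof.* The left side is $\min_{z\in\Lambda}\sup_{\kappa\ge0}\big(A(z)+\kappa(\theta-D(z))\big)$. Apply the minimax theorem. ∎

*Proof of Theorem 1.* Write $S=A-\kappa D$.

**Upper bounds.** Given $r$, choose $o\in\Gamma(r)$ with $D(o)=\mathrm{OPT}(r)$. By the minimax theorem, some $x$ satisfies $S(x,q)\le w(\kappa)$ for all $q$. Hence $\min_{\Lambda(r)}S\le\min\{S(o),w(\kappa)\}$. Lemma 1 with $\theta=D(o)-\varepsilon$ gives $\min_{\Lambda_\varepsilon(r)}A\le\sup_\kappa J(\kappa,o)$.

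**Lower bounds.** Fix $\kappa$, $o=[x^*,q^*]$ and $c<\min\{S(o),w(\kappa)\}$. It suffices to construct models that satisfy, up to arbitrarily small errors,
$$S(x,r(x))\ge c\ \text{ for all }x,\qquad \mathrm{OPT}(r)\ge D(o).\tag{1}$$
Indeed, (1) gives $A=S+\kappa D\ge c+\kappa(D(o)-\varepsilon)$ on $\Lambda_\varepsilon(r)$. This bound tends to $J(\kappa,o)$ as $c$ increases to its limit.

Choose $y$ with $S(x,y)\ge w(\kappa)$ for all $x$. Put $\ell(x)=S(x,q^*)-c$ and
$$r_\lambda(x)=\sigma q^*+(1-\sigma)y,\qquad \sigma=\frac1{1+e^{-\lambda\ell(x)}} .$$
Then $S(x,r_\lambda(x))-c\ge\sigma\ell(x)\ge-1/\lambda$. Since $\ell(x^*)>0$, we also have $r_\lambda(x^*)\to q^*$. So (1) holds in the limit $\lambda\to\infty$.

To obtain a mixed QR model, give weight $q^*_sy_t$ to the QR model with $B_s=\ell$, $B_t=0$ and all other payoffs $-1$. When $s=t$, use $B_s=0$ and all others $-1$. The mixture is everywhere within total variation distance $Te^{-\lambda}$ of $r_\lambda$.

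Now let $o=[x^*,t^*]\in O^p$. In the spirit of [4], we rescale the payoff of one target. Put $B_t=S_t-c$ for $t\ne t^*$, and $B_{t^*}=\alpha(S_{t^*}-c)$. Take $\alpha\ge1$ so large that $t^*$ is the unique maximizer at $x^*$. At every $x$, some target has $S_t(x)\ge w(\kappa)>c$. Hence every maximizer of $B_t(x)$ has $S_t(x)>c$, and the rational model satisfies (1) under any tie-breaking.

In the QR model with the same $B$, a target with $B_t<0$ has probability at most $e^{\lambda B_t}$, and $|S_t-c|\le|B_t|$. Thus $S(x,r(x))\ge c-T/\lambda$. Also $r(x^*)\to t^*$, so (1) again holds in the limit. ∎

In a security game, the last construction makes each $B_t$ a decreasing function of $x_t$ alone.

### 4.2 Time Complexity

Against an exact learner, optimal payoff imitation takes polynomial time [4]. Uncertainty makes the exact problem hard, but leaves it easy to approximate.

**Theorem 2.** *Let $A$ take values in $[0,1]$, let $X$ be given by linear inequalities, and let all data, including $\varepsilon\in(0,1)$, be rational.*

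1. *$V_\varepsilon(A)$ and $V^p_\varepsilon(A)$ can be approximated within $\eta$ in time polynomial in the input size and $1/\eta$.*
2. *For each fixed $\varepsilon$, deciding whether either value is at least a given number is NP-hard in normal-form games.*

The proof is in Appendix A.

## 5 Defender Counter-Deception

An *ε-accurate defense function* $H$ assigns an outcome $H(r)\in\Lambda_\varepsilon(r)$ to every model $r$.

We also consider a repeated game that assumes neither imitation nor full data. In each of $N$ rounds, the defender chooses $x_i$ and the attacker chooses $t_i$. The defender observes $t_i$ with a known probability $p>0$, independently of the play so far. The attacker may use the entire history. Let
$$\bar z_N=\mathbb E\,\frac1N\sum_i[x_i,t_i].$$
A *learner* specifies a defender algorithm for each $N$. It is *ε-accurate* if $\liminf D(\bar z_N)\ge\mathrm{OPT}(r)-\varepsilon$ whenever the attacker follows a Lipschitz model $r$. It *enforces* a set $\mathcal C$ if $\operatorname{dist}(\bar z_N,\mathcal C)\to0$ uniformly over attacker strategies.

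**Main Results.** The first result shows that the attacker's guarantees from Section 4 are the only limits on the defender.

**Theorem 3 (Enforceable sets).** *For a nonempty closed convex $\mathcal C\subseteq Z$, the following are equivalent.*

- *(a) Some ε-accurate learner enforces $\mathcal C$.*
- *(b) Some ε-accurate defense function has all its values in $\mathcal C$.*
- *(c) $\max_{\mathcal C}A\ge V_\varepsilon(A)$ for every payoff $A$.*
- *(d) For all $o\in O$ and $y\in Q$, there are $x\in X$ and $\pi\in[0,1]$ such that $z=(1-\pi)o+\pi[x,y]$ lies in $\mathcal C$ and $D(z)\ge D(o)-\varepsilon$.*

Condition (d) says that the defender need only be able to answer each ultimatum "accept $o$ or face $y$".

Now consider attacker types with payoffs $A^1,\dots,A^m$. Call $z_1,\dots,z_m\in Z$ *implementable* if, against some ε-accurate learner, each type $k$ has strategies that are optimal up to $o(1)$ in average utility and give $\bar z_N\to z_k$.

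**Corollary 1.** *The outcomes $z_1,\dots,z_m$ are implementable if and only if*
$$A^k(z_k)\ge A^k(z_l)\quad\text{and}\quad\sum_ja_jA^j(z_j)\ge V_\varepsilon\Big(\sum_ja_jA^j\Big)$$
*for all $k,l$ and all probability vectors $a$. For a prior $\rho$, with ties resolved in the defender's favor, optimal counter-deception therefore maximizes $\sum_k\rho_kD(z_k)$ under these linear constraints.*

This solution needs the list of possible attacker payoffs. The second result does not. Let $M=\max_x\min_qD(x,q)$, fix a maximin strategy $x^0$, and let $Y^M=\{y\in Q:\max_xD(x,y)=M\}$. Define
$$A^M=\max_{y\in Y^M}A(x^0,y),\qquad W(\gamma)=\max\{A(o):o\in O,\ D(o)\ge M+\gamma\},$$
with $\max\emptyset=-\infty$. Thus $A^M$ is the attacker's utility under zero-sum play, and $W(\gamma)$ is its best utility after conceding $\gamma$ to the defender. The attacker's *stake* is
$$\Delta=\lim_{\gamma\downarrow0}W(\gamma)-A^M .$$

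The stake is positive, for instance, if $Y^M=\{y\}$ and $A_t(x^0)$ is not constant on the support of $y$. The best such target has $A_t(x^0)>A^M$ and $D_t(x^0)=M$. Since its point mass is not in $Y^M$, an arbitrarily small change of $x^0$ raises $D_t$ above $M$.

**Theorem 4 (Universal defense).** *There are ε-accurate defense functions $H_\varepsilon$, depending only on $X$, $D$ and $\varepsilon$, with the following property. Suppose that*

- *the game is a security game, or the maximin strategy is unique; and*
- *$A$ takes values in $[0,1]$ and has stake $\Delta>0$.*

*Then there is a constant $K$, depending on $X,D,A$, such that for all $\varepsilon\in(0,1)$,*
$$V_\varepsilon(A)\le\sup_rA(H_\varepsilon(r))\le V_\varepsilon(A)+K\varepsilon .$$
*The same holds for deterministic models, with $O^p$ and $V^p_\varepsilon$ replacing $O$ and $V_\varepsilon$ throughout.*

The left inequality holds for every ε-accurate defense function, even one designed for $A$. Applying Theorem 3 to the closed convex hull of the range of $H_\varepsilon$ gives a single learner that holds every such attacker, however adaptive, to $V_\varepsilon(A)+K\varepsilon+o(1)$.

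We first prove Theorem 3. We then use it to construct a threat that works against all payoffs simultaneously, and derive Theorem 4.

### 5.1 Analyzing Enforceable Sets

*Proof of Theorem 3.* **(a)⇒(c).** Let the attacker follow a mixed QR model $r$, which is Lipschitz. Then $\bar z_N\in\Lambda(r)$, and every limit point lies in $\Lambda_\varepsilon(r)\cap\mathcal C$. Hence $\max_{\mathcal C}A\ge\min_{\Lambda_\varepsilon(r)}A$. Now use Theorem 1.

**(c)⇒(b).** If some $\Lambda_\varepsilon(r)$ missed $\mathcal C$, strict separation would give a payoff with $\max_{\mathcal C}A<\min_{\Lambda_\varepsilon(r)}A\le V_\varepsilon(A)$.

**(b)⇒(a).** The learner estimates a model and plays as the defense function prescribes. If the outcomes drift from the prediction, it switches to Blackwell's strategy. Appendix B gives the details and proves Corollary 1.

**(c)⇔(d).** Let $Z(o,y)$ be the set of points $z=(1-\pi)o+\pi[x,y]$ with $D(z)\ge D(o)-\varepsilon$. It is compact and convex. By Lemma 1,
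$$\min_{Z(o,y)}A=\sup_{\kappa\ge0}\Big(\min\big\{A(o),\ \min_x(A-\kappa D)(x,y)+\kappa D(o)\big\}-\kappa\varepsilon\Big).$$
By Theorem 1, the supremum of this expression over $o$ and $y$ is $V_\varepsilon(A)$. So (c) says that no $Z(o,y)$ can be strictly separated from $\mathcal C$. Equivalently, every $Z(o,y)$ meets $\mathcal C$, which is (d). ∎

### 5.2 Finding a Universal Threat

Playing $x^0$ is a poor threat, since the attacker can answer it with its favorite target. Instead, we move away from $x^0$ in proportion to how exploitable the answer is. For $y\in Q$, put
$$b(y)=\max_xD(x,y)-M\in[0,1].$$
Let $\mathcal T$ be the closed convex hull of the points
$$\big[(1-b(y))x^0+b(y)\xi,\ y\big],\qquad y\in Q,\quad \xi\in\arg\max_xD(x,y).$$

**Lemma 2 (Threat).** *The set $\mathcal T$ meets $\Lambda(r)$ for every $r$. There is a constant $c_1$ such that, for every $z\in\mathcal T$ and every $A$ with values in $[0,1]$,*
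$$D(z)\ge M,\qquad A(z)\le A^M+c_1\sqrt{D(z)-M}.\tag{2}$$

*Proof.* For $\varepsilon=1$, the set $\mathcal T$ satisfies Theorem 3(d) with $\pi=1$. Condition (b) gives the first claim.

Let $z$ be a generating point and $b=b(y)$. Then $D(z)\ge(1-b)M+b(M+b)=M+b^2$. Hoffman's bound [11] says that the distance to the nonempty solution set of a fixed linear system is at most a constant times the largest constraint violation. Within $Q$, the set $Y^M$ is defined by one inequality for each vertex of $X$. So $y$ is within $\ell_1$-distance $hb$ of $Y^M$, for a constant $h$. Therefore
$$A(z)\le A(x^0,y)+b\le A^M+(1+h)b .$$
This proves (2) for generating points, with $c_1=1+h$. The points satisfying (2) form a closed convex set, so (2) holds on $\mathcal T$. ∎

**The defense function.** Given $r$, choose an optimal point $o\in\Gamma(r)$ and a threat $z\in\mathcal T\cap\Lambda(r)$. Use the threat as often as accuracy permits:
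$$H_\varepsilon(r)=(1-\pi)o+\pi z,\qquad\pi=\frac{\varepsilon}{\max\{\varepsilon,\ D(o)-D(z)\}} .$$
This function is ε-accurate and does not involve $A$.

### 5.3 Completing the Proof of Theorem 4

Assume the hypotheses of Theorem 4, and write $V_\varepsilon=V_\varepsilon(A)$. All steps apply verbatim to deterministic models and $O^p$.

**Lemma 3.** *There are $c_2,\kappa_0>0$ such that $w(\kappa)\ge A^M-\kappa M-c_2/\kappa$ for all $\kappa\ge\kappa_0$.*

*Proof.* Let $f(s)=\max_y\min_x(sA-D)(x,y)$, so that $w(\kappa)=\kappa f(1/\kappa)$ and $f(0)=-M$. This is a matrix game on the vertices of $X$.

By Shapley and Snow [20], the value of a matrix game equals the determinant of some square submatrix divided by the nonzero sum of its cofactors. So at each $s$, the continuous function $f$ agrees with one of finitely many rational functions. Distinct rational functions agree at only finitely many points. Hence $f$ is a single bounded rational function on some interval $[0,s_0)$, and $f(s)=-M+sf'(0^+)+O(s^2)$.

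Mills's formula [14] states that
$$f'(0^+)=\max_{y\in Y^M}\ \min_{x\text{ maximin}}A(x,y).$$
This equals $A^M$ if the maximin strategy is unique. In a security game, every maximin $x$ has $D_t(x_t)=M$ on the support of each $y\in Y^M$. Thus $x_t=x^0_t$ on that support, and again $f'(0^+)=A^M$. ∎

**Lemma 4.** *Let $\gamma>0$. Then $V_\varepsilon\ge W(\gamma)-\varepsilon/\gamma$. If $\mathrm{OPT}(r)\ge M+2\gamma$, then $A\le W(\gamma)+\varepsilon/\gamma$ on $\Lambda_\varepsilon(r)$.*

*Proof.* Since $A\ge0$, we have $w(\kappa)\ge-\kappa M$. The first claim follows from Theorem 1 with $\kappa=1/\gamma$. For the second, write a point of $\Lambda_\varepsilon(r)$ as a mixture of points of $\Gamma(r)$. By Markov's inequality, those with $D<M+\gamma$ have total weight at most $\varepsilon/\gamma$. ∎

*Proof of Theorem 4.* The left inequality follows from $H_\varepsilon(r)\in\Lambda_\varepsilon(r)$. For the right one, it suffices to treat small $\varepsilon$, since $K$ can be enlarged. By Lemma 4, we may then assume $V_\varepsilon\ge A^M+\Delta/2$.

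Fix $\gamma_0>0$ with $c_1\sqrt{\gamma_0}\le\Delta/4$ and $\Delta/(4\gamma_0)\ge\kappa_0$. Given $r$, take $o,z,\pi$ as in the definition of $H_\varepsilon$, and put
$$u=A(H_\varepsilon(r)),\qquad\gamma=D(o)-M,\qquad g=D(z)-M\in[0,\gamma].$$
There is nothing to prove unless $u>A^M+\Delta/2$.

**Case 1:** $\gamma\ge\gamma_0$. The two parts of Lemma 4 give
$$u\le W(\gamma_0/2)+2\varepsilon/\gamma_0\le V_\varepsilon+4\varepsilon/\gamma_0 .$$

**Case 2:** $\gamma<\gamma_0$. By (2), $A(z)\le A^M+\Delta/4$. Hence $\pi<1$ and $A(o)-A(z)\ge\Delta/4$. Put
$$\kappa=\frac{A(o)-A(z)}{\gamma-g}.$$
Then $u=A(o)-\kappa\varepsilon$, $\kappa\gamma\ge\Delta/4$ and $\kappa\ge\kappa_0$. By (2) again,
$$A(o)-\kappa\gamma=A(z)-\kappa g\le A^M+c_1\sqrt g-\kappa g\le A^M+\frac{c_1^2}{4\kappa}.$$
Let $K_0=(c_1^2+4c_2)/\Delta$ and $\kappa'=\kappa+K_0$. Lemma 3 gives
$$w(\kappa')+\kappa'D(o)\ge A^M-\frac{c_2}\kappa+\kappa\gamma+K_0\gamma\ge A(o)-\frac{c_1^2+4c_2}{4\kappa}+\frac{K_0\Delta}{4\kappa}=A(o).$$
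By Theorem 1, $V_\varepsilon\ge J(\kappa',o)=A(o)-\kappa'\varepsilon=u-K_0\varepsilon$. ∎

### 5.4 Solution Quality Analysis

The error $K\varepsilon$ is small compared with the effect of the defense. Call the maximizers of $A$ over the closure of the range of $H$ the attacker's *best replies* to $H$.

**Theorem 5 (Square-root law).** *Assume the hypotheses of Theorem 4. Assume also that $W(\gamma)=W(0)-\mu\gamma+o(\gamma)$ as $\gamma\downarrow0$, with $0<\mu<\infty$. Put $\gamma_\varepsilon=\sqrt{\Delta\varepsilon/\mu}$. As $\varepsilon\to0$:*

1. *$V_\varepsilon(A)=W(0)-2\sqrt{\mu\Delta\varepsilon}+o(\sqrt\varepsilon)$.*
2. *Every best reply to $H_\varepsilon$ gives the defender $M+(1+o(1))\gamma_\varepsilon$.*
3. *The most she can obtain at a best reply, using an ε-accurate defense function designed for $A$, is $M+(2+o(1))\gamma_\varepsilon$.*
4. *Without knowledge of $A$, the factor 1 in part 2 is optimal. Precisely, fix $X$ and $D$ from a security game with $D_t(x^0)=M<\max_XD_t$ for some $t$. No family of ε-accurate defense functions achieves a fixed factor above 1 for all $A$ satisfying the hypotheses.*

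The proof is in Appendix C. Parts 2–4 concern defense functions. In the repeated game, a defender who knows $A$ can also offer correlated outcomes, and her optimum is given by Corollary 1.

## 6 A Worked Example

Take two targets and one resource, with $x\ge0$, $x_1+x_2\le1$ and $D_t=x_t$. Let $A_1=1-x_1/2$ and $A_2=1-c-x_2/2$, where $0<c\le1/2$. Then $M=1/2$, $W(0)=3/4$, $\mu=1/2$ and $\Delta=c/2$.

With $\beta=\kappa+1/2$, equalizing the two targets gives $w(\kappa)=1-(c+\beta)/2$. Every $o$ has $A(o)\le1-D(o)/2$, with equality at target 1. Writing $D(o)=1/2+\gamma$, we therefore maximize
$$\min\{3/4-\gamma/2,\ 3/4-c/2+\kappa\gamma\}-\kappa\varepsilon .$$
An optimal choice is $\gamma=c/(2\beta)$. Optimizing over $\beta$ gives
$$V_\varepsilon=\tfrac34-\sqrt{c\varepsilon}+\tfrac\varepsilon2\qquad(\varepsilon\le c).\tag{3}$$
For $c=1/2$, a truthful rational attacker obtains $0.5$, and deceiving an exact learner yields $0.75$. An accuracy budget of $\varepsilon=0.02$ lowers this to $0.66$.

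The example also shows that the first hypothesis of Theorem 4 cannot be dropped. Take $c=1/4$ and give the defender an extra coordinate $s\in[-1,1]$ that does not affect $D$. Obtain $A^\pm$ by adding $\pm s/4$ to $A_2$. The same calculation shows that both have value (3) with $c=1/2$, while their average $A$ has value (3) with $c=1/4$. Every ε-accurate defense function concedes at least $V_\varepsilon(A)$ to $A$, and hence to one of $A^\pm$. This exceeds $V_\varepsilon(A^\pm)$ by order $\sqrt\varepsilon$.

## 7 Summary

For attackers who know the defender's payoffs and may imitate any model, the function $V_\varepsilon$ determines both what deception guarantees and what an accurate learner can enforce. In security games, a defender can nearly attain this limit against every attacker with a positive stake, without knowing its payoffs. She does so by occasionally replacing her optimal strategy with a threat. Our repeated-game results are asymptotic in the horizon, and we do not claim that the learner is computationally efficient.

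## Appendix A: Proof of Theorem 2

### A.1 Approximation

We may assume that $1/\eta$ is an integer greater than 1. Since $J(0,o)\ge0$ and $J(\kappa,o)\le1-\kappa\varepsilon$, only $\kappa\le1/\varepsilon$ matters. In particular, the suprema in Theorem 1 are attained.

The quantity $w(\kappa)+\kappa D(o)$ is the value of the zero-sum game with payoff $A+\kappa(D(o)-D)$. It is therefore 1-Lipschitz in $\kappa$. Since $A\ge0$, it also follows that $J(s\kappa,o)\ge sJ(\kappa,o)$ for $s\in[0,1]$. So we lose at most $\eta$ by replacing $\kappa<\eta$ with $0$ and rounding any other $\kappa$ down to the form $(1-\eta)^i/\varepsilon$. This leaves $O(\eta^{-1}\log(1/(\varepsilon\eta)))$ values of $\kappa$. For each, $w(\kappa)$ is given by a linear program.

For fixed $\kappa$ and $q$, maximizing $J(\kappa,[x,q])$ over $x$ is also a linear program. For $O^p$, there are only $T$ choices of $q$.

For $O$, fix $x$. Then $J$ is a minimum of two linear functions of $q$, so it has a maximizer supported on at most two targets. Round this maximizer to multiples of $\eta$, toward the target with the larger $D_t(x)$. Then $D$ does not decrease, and $A$ decreases by at most $\eta$. Thus $O(T^2/\eta)$ choices of $q$ suffice. The total loss is at most $2\eta$, and halving $\eta$ completes the proof. ∎

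### A.2 Hardness

We reduce from Partition, with positive integers $a_1,\dots,a_k$. As in Matsui [13], a single product enforces integrality. Consider $\kappa\ge0$ and variables $g_0,\dots,g_k,b_1,\dots,b_k,e_1,\dots,e_k\in[0,1]$ subject to
$$g_0=\kappa,\qquad g_k=0,\qquad 4g_{i-1}=3b_i+g_i,\qquad\sum_ia_i(2b_i-1)=0,$$
$$e_i\le g_i+b_i,\qquad e_i\le2-g_i-b_i,\qquad\kappa(1-g_0)\le3\sum_i16^{-i}e_i .$$

Put $\phi(s)=s(1-s)$ and $\chi(g,b)=g+b-2gb$. For $g,b\in[0,1]$,
$$16\,\phi\big((3b+g)/4\big)=9\phi(b)+\phi(g)+3\chi(g,b),$$
$$\min\{g+b,\,2-g-b\}-\chi(g,b)=2\min\{gb,\,(1-g)(1-b)\}\le2\phi(b).$$
Any solution therefore satisfies $16\phi(g_{i-1})\ge\phi(g_i)+3e_i+3\phi(b_i)$. Summing with weights $16^{-i}$ gives
$$\kappa(1-g_0)=\phi(g_0)\ge3\sum_i16^{-i}\big(e_i+\phi(b_i)\big).$$
The last constraint thus forces every $b_i\in\{0,1\}$. Conversely, for binary $b$, taking $e_i=\chi(g_i,b_i)$ satisfies that constraint with equality. So the system is feasible exactly when a partition exists.

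Write the $n=3k+1$ bounded variables as $nq_1,\dots,nq_n$, where $q$ is a distribution on $n+1$ targets. Using $\sum_tq_t=1$, the system, including its bounds, becomes $(P+\kappa G)q\ge0$. Scale $P$ and $G$ so that all entries have absolute value at most $u=\min\{\varepsilon,1-\varepsilon\}$.

Give the defender one pure strategy for each row, with payoffs $A=u+P$ and $D=1-\varepsilon-G$. Add one strategy with $A=D=1$ at all targets. All payoffs lie in $[0,1]$. A pure outcome of the added strategy maximizes $J(\kappa,\cdot)$, so
$$V_\varepsilon=V^p_\varepsilon=\max_{\kappa\ge0}\ \min\Big\{1-\kappa\varepsilon,\ u+\max_q\min_i\big((P+\kappa G)q\big)_i\Big\}.$$
Feasibility implies $\kappa\le1$, and hence $1-\kappa\varepsilon\ge u$. The value is therefore at least $u$ exactly when the system is feasible. ∎

## Appendix B: The Repeated Game

### B.1 Proof of (b)⇒(a) in Theorem 3

Let $\zeta_i=[x_i,t_i]/p$ if attack $i$ is observed, and $\zeta_i=0$ otherwise. These vectors are bounded and have conditional mean $[x_i,t_i]$. Hence $\bar z_N=\mathbb E\frac1N\sum_i\zeta_i$.

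We use Blackwell's theorem [5] in the following form. Suppose that for every halfspace containing $\mathcal C$, some $x$ keeps $[x,t]$ in that halfspace for all $t$. Then the defender can choose each $x_i$ as a function of the earlier vectors $\zeta$ so that their average after $n$ rounds is at expected distance $O(n^{-1/2})$ from $\mathcal C$, uniformly over attackers.

The hypothesis holds here. Applying (b) to constant models shows that $\mathcal C$ contains some $[x,y]$ for every $y$. The minimax theorem then supplies the required $x$ for each halfspace.

Choose a net of $X$ with at most $N^{1/4}$ points and mesh $h_N\to0$. Put $\tau=(h_N+N^{-1/8})^{1/2}$. The learner has three phases.

1. **Estimate.** Play each net point $\lceil\sqrt N\rceil$ times. Let $\hat r(x)$ be the observed attack distribution at the net point nearest to $x$, chosen arbitrarily if nothing was observed there. By (b), choose $z^*\in\Lambda_\varepsilon(\hat r)\cap\mathcal C$. Choose a finite lottery whose outcome against $\hat r$ is within $\tau$ of $z^*$.
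2. **Play.** Draw each $x_i$ independently from this lottery. Stop if the running sum of $\zeta_i-z^*$ over this phase exceeds $3\tau N$ in norm.
3. **Fall back.** Run Blackwell's strategy in any remaining rounds.

*Enforcement.* Phase 1 lasts $o(N)$ rounds. If Phase 2 lasts $n_2$ rounds, its vectors sum to $n_2z^*+O(\tau N)$, whatever the attacker does. If Phase 3 lasts $n_3$ rounds, its sum is at expected distance $O(\sqrt N)$ from $n_3\mathcal C$. By convexity of $\mathcal C$ and of the distance to it, $\operatorname{dist}(\bar z_N,\mathcal C)\to0$ uniformly.

*Accuracy.* Suppose the attacker follows a Lipschitz model $r$. By Hoeffding's inequality and a union bound, $\sup_x\|\hat r(x)-r(x)\|=O(\tau^2)$ with probability tending to 1. Condition on such a first phase.

For large $N$, the vectors of Phase 2 are independent, with mean within $2\tau$ of $z^*$. By Kolmogorov's maximal inequality, the phase stops early with probability $O(1/(\tau^2N))\to0$. Otherwise the overall average is within $o(1)$ of $z^*$, and
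$$D(z^*)\ge\mathrm{OPT}(\hat r)-\varepsilon\ge\mathrm{OPT}(r)-\varepsilon-o(1).\qquad∎$$

### B.2 Proof of Corollary 1

*Necessity.* Type $k$ can copy type $l$, which gives the first constraint. Every type can also imitate any mixed QR model $r$. A resulting limit point $z\in\Lambda_\varepsilon(r)$ must satisfy $A^j(z)\le A^j(z_j)$ for all $j$. Average these inequalities with weights $a_j$ and apply Theorem 1 to $\sum_ja_jA^j$.

*Sufficiency.* Let $\mathcal C=\{z\in Z:A^j(z)\le A^j(z_j)\text{ for all }j\}$. By the first constraint, it contains every $z_k$. For each $r$, the minimax theorem and the second constraint give
$$\min_{z\in\Lambda_\varepsilon(r)}\max_j\big(A^j(z)-A^j(z_j)\big)=\max_a\min_{z\in\Lambda_\varepsilon(r)}\sum_ja_j\big(A^j(z)-A^j(z_j)\big)\le0 .$$
Thus $\mathcal C$ satisfies Theorem 3(b).

Precede the learner of B.1 with $m+1$ blocks of $\lceil\sqrt N\rceil$ rounds at one fixed $x$. The attacker *announces* $k$ if each block contains an observation, all observations in the first $k$ blocks are target 1, and all later ones are target 2. A strategic attacker can announce $k$ with probability tending to 1. A fixed model announces with probability tending to 0, because it gives one of the two targets probability at most $1/2$.

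Without an announcement, run the learner of B.1. Accuracy is therefore preserved.

After announcement $k$, follow a fixed schedule of pairs $(x_i,t_i)$ for which the partial sums of $[x_i,t_i]-z_k$ are bounded. Such a schedule exists because $z_k$ is a finite mixture of points of $O^p$. Monitor it as in Phase 2 with $z^*=z_k$, and fall back to Phase 3 if necessary.

The enforcement argument is unchanged, so type $k$ obtains at most $A^k(z_k)+o(1)$. By announcing $k$ and complying, it obtains $\bar z_N\to z_k$. ∎

## Appendix C: Proof of Theorem 5

Note that $\Delta=W(0)-A^M$ and $\mu\gamma_\varepsilon=\Delta\varepsilon/\gamma_\varepsilon=\sqrt{\mu\Delta\varepsilon}$.

**Parts 1 and 2.** Fix $\eta>0$. Let $o$ attain $W(\gamma_\varepsilon)$, and put $\kappa=(\Delta+\eta)/\gamma_\varepsilon$. For small $\varepsilon$, Lemma 3 gives
$$w(\kappa)+\kappa D(o)\ge W(0)+\eta-c_2/\kappa\ge A(o).$$
Hence $V_\varepsilon\ge W(\gamma_\varepsilon)-\kappa\varepsilon$. Since $\eta$ is arbitrary,
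$$V_\varepsilon\ge W(0)-(2+o(1))\mu\gamma_\varepsilon.\tag{4}$$

Choose $r$, depending on $\varepsilon$, so that $H_\varepsilon(r)$ is within $\varepsilon$ of a given best reply in both payoffs. Use $u,\gamma,z,\pi$ as in Section 5.3. Then $u\ge V_\varepsilon-\varepsilon$. Since $W(\gamma')<W(0)$ for every $\gamma'>0$, Lemma 4 and (4) force $\gamma\to0$.

By (2), $A(z)\le A^M+o(1)$. For small $\varepsilon$, we therefore have $\pi<1$, $\gamma>0$ and $\pi\ge\varepsilon/\gamma$. It follows that
$$u\le W(\gamma)-\pi(\Delta-o(1))\le W(0)-(1-o(1))\,\mu\gamma_\varepsilon\Big(\frac\gamma{\gamma_\varepsilon}+\frac{\gamma_\varepsilon}\gamma\Big).$$
The last bracket is at least 2, which proves part 1. Comparison with (4) also forces $\gamma/\gamma_\varepsilon\to1$. Since $D(H_\varepsilon(r))=M+\gamma-\varepsilon$, part 2 follows.

**Part 3.** Approximate a best reply to any ε-accurate defense function, as above, by a point $z\in\Lambda_\varepsilon(r)$ with $A(z)\ge V_\varepsilon-\varepsilon$. Put $\gamma=\mathrm{OPT}(r)-M$. Then $D(z)\le M+\gamma$, and again $\gamma\to0$. For the upper bound, we may assume $\gamma\ge\gamma_\varepsilon$.

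Fix $\eta\in(0,1)$, and put $\theta=\varepsilon^{1/4}$ and $W_1=W((1-\eta)\gamma)$. Write $z$ as a mixture of points of $\Gamma(r)$, and group them by their loss $\mathrm{OPT}(r)-D$.

- Points with loss at most $\eta\gamma$ have $A\le W_1$.
- Points with loss in $(\eta\gamma,\theta]$ have $A\le W(-\theta)$ and total weight at most $\varepsilon/(\eta\gamma_\varepsilon)=O(\sqrt\varepsilon)$.
- The remaining points have total weight at most $\varepsilon/\theta=o(\sqrt\varepsilon)$.

Compactness of $O$ gives $W(-\theta)\to W(0)$, and also $W_1\to W(0)$. Hence $A(z)\le W_1+o(\sqrt\varepsilon)$. By part 1, $(1-\eta)\gamma\le(2+o(1))\gamma_\varepsilon$. As $\eta$ is arbitrary, the upper bound follows.

For attainment, use part 1 to choose $\gamma=(2-o(1))\gamma_\varepsilon$ with $W(\gamma)>V_\varepsilon$. Let $o=[x^*,q^*]$ attain $W(\gamma)$. Consider the model that plays $q^*$ at $x^*$ and a fixed $y\in Y^M$ elsewhere. Its optimum is $D(o)$. Assign $o$ to this model, and assign to every other $r$ a minimizer of $A$ on $\Lambda_\varepsilon(r)$. This defense function is ε-accurate. Its unique best reply is $o$, and $D(o)\ge M+\gamma$.

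**Part 4.** Let the specified target be 1. For $0<\mu\le1/2$, consider the security-game payoffs
$$A^\mu_t=\tfrac12\mathbf 1[t=1]+\mu(1-D_t).$$
For small $\gamma\ge0$, we have $W(\gamma)=\frac12+\mu(1-M-\gamma)$. The stake is $\Delta=\frac12(1-\max_{y\in Y^M}y_1)$, which is positive and independent of $\mu$. So every $A^\mu$ satisfies the hypotheses.

Let $R$ be the closure of the range of an ε-accurate defense function. Write $q_1(z)$ for the probability of target 1 in $z$, and set
$$L(\mu)=\min_{z\in R}\Big(\tfrac12(1-q_1(z))+\mu(D(z)-M)\Big),\qquad0\le\mu\le\tfrac12 .$$
For $\mu>0$, the minimizers are the best replies of type $\mu$. The function $L$ is concave and Lipschitz, and the defender's gain $G(\mu)=D(z)-M$ at any best reply is a supergradient. Moreover, $L(0)\ge0$, and part 1 gives $L(1/2)\le\sqrt{2\Delta\varepsilon}+o(\sqrt\varepsilon)$. Therefore
$$\int_0^{1/2}G(\mu)\,d\mu=L(\tfrac12)-L(0)\le\int_0^{1/2}\sqrt{\Delta\varepsilon/\mu}\;d\mu+o(\sqrt\varepsilon).$$
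Accuracy implies $G\ge-\varepsilon$, so Fatou's lemma applies to $G/\sqrt\varepsilon$. If $\liminf_{\varepsilon\to0}G(\mu)/\sqrt{\Delta\varepsilon/\mu}\ge\beta$ for every $\mu$, it follows that $\beta\le1$. ∎
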